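# Optimal Cross-Validation for Invariance Learning with Coarse Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance learning needs a hyperparameter that must be chosen without data from the test domain. For fine labels in one domain and coarse labels in several, Toyota and Fukumizu proved that two cross-validation (CV) methods choose it correctly. They assume variable selection, perfect learning, an exactly invariant candidate, and an almost-sure conflict between domains. We show that their criteria are lower bounds on the out-of-distribution (o.o.d.) risk, and we determine the largest such bound. The resulting method succeeds whenever theirs do, and also on problems where theirs fail for every choice of additional domains. In their model, it equals the o.o.d. risk of every measurable predictor if and only if each spurious variable shifts, however slightly. We prove an oracle inequality whose requirements on fine and coarse samples are both optimal up to constants, and we extend the identification to nonlinear invariances. For a completely unknown invariance, the best distribution-free lower bound is the value of a transport problem, which a linear program estimates at a rate independent of the input dimension.

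## 1 Introduction

A classifier trained in one domain may rely on features, such as an image background, whose relation to the label changes elsewhere. Invariance Learning (IL) tries to discard these features by comparing several domains [2, 11, 13]. To lower the cost of annotation, Toyota and Fukumizu [16] proposed to collect the target labels in one domain and only coarser labels in the others.

IL is sensitive to its hyperparameters, and ordinary validation often selects them badly [6]. The main theorems of [16] give conditions under which two CV criteria, Methods I and II, select a minimizer of the o.o.d. risk. These conditions are strong. Every candidate that uses a spurious variable must give the true coarse label a small probability at *almost every* point of some additional domain. Sampling error and nonlinear features are excluded.

We ask how much of the o.o.d. risk the available data can reveal. Our contributions are the following.

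- We construct the largest sound CV criterion, Method III, and give a necessary and sufficient condition for its success. It strictly improves on the guarantees of [16] (Theorem 1).
- We show when Method III equals the o.o.d. risk of all predictors, so that no candidate has to be invariant or perfectly trained. We give an exact condition for variable selection (Theorem 1), and show that one generic additional domain suffices for parametric nonlinear invariances (Theorem 2).
- We prove consistency, a finite-sample oracle inequality, and matching lower bounds for all selection rules (Theorem 3).
- For an arbitrary measurable invariance, we find the optimal distribution-free lower bound, Method IV (Theorem 4).

## 2 Invariance learning with coarse labels

**Notations.** Inputs lie in $\mathcal X=\mathbb R^d$ and labels in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. A surjection $g:\mathcal Y\to\mathcal Z$ defines the coarse label $Z=g(Y)$. A predictor is a Borel conditional probability $f(y|x)$, with loss $\ell_f(x,y)=-\log f(y|x)\in[0,\infty]$. We put $f(z|x)=\sum_{y\in g^{-1}(z)}f(y|x)$.

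The source domain has law $P^*$ on $\mathcal X\times\mathcal Y$, and $\mathcal R^*(f)=\int\ell_f\,dP^*$. Entropies are taken under $P^*$. The additional domains have laws $P^1,\dots,P^k$, with $k\ge1$. We write $Q^e$ for the law of $(X,Z)$ under $P^e$, and $Q^0$ for its law under $P^*$. The *observed laws* are $P^*,Q^1,\dots,Q^k$.

### 2.1 Domains and the o.o.d. risk

For a Borel map $s$ from $\mathcal X$ to a Euclidean space, define
$$\mathcal E(s)=\{P: P_{s(X),Y}=P^*_{s(X),Y}\},\qquad \mathcal R_s(f)=\sup_{P\in\mathcal E(s)}\int\ell_f\,dP .$$
The true invariance $s_0$ is an unknown member of a known class $\mathcal S$. We assume $P^1,\dots,P^k\in\mathcal E(s_0)$ and set
$$\mathcal R^{o.o.d.}=\mathcal R_{s_0},\qquad \beta=H(Y|s_0(X)).$$
*Variable selection* means $\mathcal S=\{x\mapsto x_A:A\subset[d]\}$ and $s_0(x)=x_S$. In this case the model is exactly the one given by conditions (a) and (b) of [16]: the law of $(X_S,Y)$ is common to all domains, and every law with this marginal is a domain.

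A finite set $\Lambda$ of hyperparameters indexes candidates $f_\lambda$. We call $\lambda$ *optimal* if it minimizes $\mathcal R^{o.o.d.}(f_\lambda)$, and we call the excess over this minimum its *regret*. A criterion $C:\Lambda\to[0,\infty]$ is *correct* if all its minimizers are optimal.

### 2.2 Review of Methods I and II

By *the setting of* [16] we mean variable selection with $f_\lambda(\cdot|x)=P^*(Y=\cdot\,|X_J=x_J)$ for some $J=J(\lambda)\subset[d]$. Let $r^e(f)=\int-\log f(z|x)\,dQ^e$. Since all domains share the law of $Z$, the two criteria can be written as
$$\mathcal R^{I}(f_\lambda)=\max\Big\{\mathcal R^*(f_\lambda),\max_{1\le e\le k}r^e(f_\lambda)\Big\},\qquad
\mathcal R^{II}(f_\lambda)=\max_{0\le e\le k}r^e(f_\lambda)+H(Y|X_J,Z).$$
Consider the following conditions.

- **(c)** Some candidate is $f^I(\cdot|x)=P^*(Y=\cdot\,|s_0(X)=s_0(x))$.
- **(d)** For each $\lambda$ with $J\not\subset S$, there are $e\ge1$ and $\varepsilon>0$ such that $f_\lambda(Z|X)\le\exp(-\beta)-\varepsilon$, $Q^e$-a.s.
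- **(d)′** The same holds with $\beta-H(Y|X_J,Z)$ in place of $\beta$.

Theorems 3.2 and 3.3 of [16] state that, in that setting, Method I is correct under (c) and (d), and Method II under (c) and (d)′.

## 3 Hyperparameter selection method

### 3.1 What a criterion can know

From now on the candidates are arbitrary predictors. Call $s$ *compatible* if $(s(X),Z)$ has the same law under $Q^0,\dots,Q^k$.

**Lemma 1.** *A map $s$ is compatible if and only if each $Q^e$ is the law of $(X,Z)$ under some member of $\mathcal E(s)$. Moreover, for every Borel $s$,*
$$\mathcal R_s(f)=\int\bar\ell_{f,s}\,dP^*,\qquad \bar\ell_{f,s}(x,y):=\sup\{\ell_f(x',y):s(x')=s(x)\}.$$

The proof is in Appendix A. Thus the compatible members of $\mathcal S$ are exactly the invariances that could have produced the observed laws.

A criterion computed from the observed laws is *sound* if
$$\mathcal R^*(f_\lambda)\le C(\lambda)\le\mathcal R^{o.o.d.}(f_\lambda)\qquad(\lambda\in\Lambda)$$
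in every model that produces these laws. A sound criterion is exact on candidates that are functions of $s_0$.

### 3.2 Method III: using compatible invariances

Define
$$\mathcal R^{III}(f)=\inf\{\mathcal R_s(f):s\in\mathcal S\text{ compatible}\}.$$

We describe its estimator on one validation fold. The candidates are trained on the other folds and treated as fixed. The fold consists of independent samples of size $n$ from $P^*$ and of size $m$ from each of $Q^0,\dots,Q^k$.

Let $\kappa$ be the unit-norm feature map of the kernel $\exp(-|h-h'|^2/2)\mathbf 1\{z=z'\}$, and put
$$D(s)=\max_{1\le e\le k}\Big\|\int\kappa(s(x),z)\,d(Q^e-Q^0)\Big\|.$$
The Gaussian mean embedding is injective [5], so $D(s)=0$ exactly when $s$ is compatible. Let $\hat D$ be the empirical version of $D$, and let $\hat{\mathcal R}_s(f)$ be the average of $\bar\ell_{f,s}$ over the fine sample. With $\inf\emptyset=\infty$, we use
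$$\hat{\mathcal R}^{III}(f)=\inf\{\hat{\mathcal R}_s(f):s\in\mathcal S,\ \hat D(s)\le m^{-1/2}\log m\}.$$

### 3.3 Method IV: using a coupling of domains

Our second criterion does not involve $\mathcal S$:
$$\mathcal R^{IV}(f)=\inf\ \mathbb E\max_{0\le e\le k}\ell_f(X^e,Y).\tag{1}$$
The infimum is over all $(X^0,\dots,X^k,Y)$ with $(X^0,Y)\sim P^*$ and $(X^e,g(Y))\sim Q^e$. It matches the domains point by point and imputes the missing fine labels as favorably as possible.

The estimator $\hat{\mathcal R}^{IV}$ is (1) evaluated at the empirical law $\hat P^*$ and at
$$\tilde Q^e=\sum_z\hat P^*(Z=z)\,\hat Q^e(\cdot\,|Z=z).$$
If $z$ is absent from the $e$-th sample, we use any point mass with label $z$ as the conditional law.

### 3.4 Theoretical analysis of the two methods

**Theorem 1 (Optimality of Method III).**

1. *$\mathcal R^{III}$ is sound, and $C\le\mathcal R^{III}$ for every sound $C$. We always have $\mathcal R^I\le\mathcal R^{IV}\le\mathcal R^{III}$. In the setting of [16], also $\mathcal R^I\le\mathcal R^{II}\le\mathcal R^{III}$.*
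2. *Under (c), a sound $C$ is correct if and only if $C(\lambda)>\beta$ for every non-optimal $\lambda$. Hence Method III is correct whenever any sound criterion is. In particular, it is correct under the hypotheses of either theorem of [16].*
3. *Suppose $\hat\lambda$ is the unique minimizer of $\mathcal R^{III}(f_\lambda)$. Then $\hat\lambda$ is the only optimal hyperparameter in some model with the same observed laws. So any rule, sound or not, that departs from $\hat\lambda$ fails in a model where Method III succeeds.*
4. *For variable selection, $\mathcal R^{III}(f)=\mathcal R^{o.o.d.}(f)$ for all predictors $f$ if and only if*

   **(e)** *for each $j\notin S$, the law of $(X_j,Z)$ under some $Q^e$ differs from its law under $Q^0$.*

   *If (e) fails, two models with the same observed laws disagree on the o.o.d. risk of some predictor.*

Under (e), Method III is correct for every family of candidates, with no need for (c), (d), (d)′ or perfect learning. The shift in (e) may be arbitrarily small.

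The next theorem allows the invariance itself to be nonlinear. Its class $\mathcal S$ may contain all ReLU networks of all sizes.

**Theorem 2 (One additional domain).** *Let $s_0$ be the first component of a homeomorphism $x\mapsto(u,t)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Let $\mathcal S$ be contained in a countable union of families $\{s_\theta\}_{\theta\in\mathbb R^p}$, each locally Lipschitz in $(\theta,x)$. Take $k=1$. For all $P^1$ in a dense $G_\delta$ subset of $\mathcal E(s_0)$, in total variation,*
$$\mathcal R^{III}(f)=\mathcal R^{o.o.d.}(f)\quad\text{for every predictor }f.$$
*If $P^*(T\in\cdot\,|U,Y)$ has full support a.s., the same holds within $\{P\in\mathcal E(s_0):P\ll P^*\}$.*

We turn to finite samples. For variable selection, call $\min_{j\notin S}D(x_j)$ the *gap* of the model, with $\min\emptyset=\infty$. Condition (e) says that the gap is positive.

**Theorem 3 (Method III with finite samples).**

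1. *We have $\hat{\mathcal R}^{III}(f)\to\mathcal R^{III}(f)$ a.s. as $n,m\to\infty$ in either of two cases:*
   - *$\mathcal S$ is finite;*
   - *$f$ is continuous, and $\mathcal S$ consists of the first components $s_\theta$ of homeomorphisms $\Psi_\theta:\mathcal X\to\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $\theta$ ranges over a compact metric space and $\Psi_\theta(x)$, $\Psi_\theta^{-1}(v)$ are jointly continuous.*
2. *Consider variable selection with $\ell_{f_\lambda}\le B$ for all $\lambda$. Test the coordinates separately, putting*
$$\tau=\frac{2+2\sqrt{2\log((k+1)d/\delta)}}{\sqrt m},\qquad\hat S=\{j:\hat D(x_j)\le\tau\}.$$
*If the gap exceeds $2\tau$, then with probability at least $1-2\delta$ every minimizer $\hat\lambda$ of $\hat{\mathcal R}_{x_{\hat S}}(f_\lambda)$ satisfies*
$$\mathcal R^{o.o.d.}(f_{\hat\lambda})\le\min_{\lambda}\mathcal R^{o.o.d.}(f_\lambda)+B\sqrt{\frac{2\log(2|\Lambda|/\delta)}{n}}.$$
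3. *Let $B=\log8$ and $0<\gamma\le1/6$. In each case below there are candidates for which every selection rule has the stated regret in some variable-selection model with gap at least $\gamma$.*
   - *If $|\Lambda|=2$ and $m\le\log(1+kd/4)/(12\gamma^2)$, then for any $n$ the regret exceeds $1/8$ with probability at least $3/8$.*
   - *If $|\Lambda|\ge4$, then for any $m$ the regret is at least $\frac14\min\{1,\sqrt{\log|\Lambda|/n}\}$ with probability at least $1/4$.*

At fixed loss bound and confidence, regret $\varepsilon$ thus costs $\Theta(\varepsilon^{-2}\log|\Lambda|)$ fine labels and $\Theta(\gamma^{-2}\log(2kd))$ coarse labels per domain. A small shift has to be paid for only in coarse labels.

Finally, we drop all structural assumptions on $s_0$.

**Theorem 4 (Optimality of Method IV).** *Let $s_0$ be any Borel map.*

1. *Suppose $\ell_{f_\lambda}\le B$ for all $\lambda$. Then $\hat{\mathcal R}^{IV}(f_\lambda)$ is the value of a linear program of size polynomial in $n,m,k,|\mathcal Y|$. For a universal constant $c$, with probability at least $1-\delta$,*
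$$\max_\lambda|\hat{\mathcal R}^{IV}(f_\lambda)-\mathcal R^{IV}(f_\lambda)|\le\epsilon:=cBk\sqrt{\frac{|\mathcal Y|+\log(2k|\Lambda|/\delta)}{\min(n,m)}}.$$
2. *Fix $f,n,m,k$. Let $\hat L$ be any statistic with $\Pr(\hat L\le\mathcal R^{o.o.d.}(f))\ge1-\alpha$ for every $P^*$, every Borel $s_0$ and all $P^1,\dots,P^k\in\mathcal E(s_0)$. Whenever $X$ has no atoms in any observed domain,*
$$\Pr(\hat L\le\mathcal R^{IV}(f))\ge1-\alpha.$$

So $\hat{\mathcal R}^{IV}-\epsilon$ is a distribution-free lower confidence bound on the o.o.d. risk, and no such bound can improve on its limit. On the event in part 1, Method IV selects an optimal hyperparameter provided that each non-optimal one has $\mathcal R^{IV}(f_\lambda)>\min_{\lambda'}\mathcal R^{o.o.d.}(f_{\lambda'})+2\epsilon$.

Theorems 1–4 are proved in Appendices A–D.

## 4 Related work

**Validation for invariance learning.** The framework and the question come from [16]. The same authors later proved o.o.d. optimality of invariant risk minimization with continuous features [17]. That result uses fine labels in all training domains, assumes that these domains admit no false invariances, and does not concern CV. The optimality of $f^I$, used in Theorem 1(2), is due to [13, 16, 17]. Testing subsets for invariance goes back to [11, 13]. Multi-domain calibration [20] and matching of loss distributions [10] are related diagnostics.

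**Identification of invariant features.** Kong et al. [8] identify an invariant latent block under a variability assumption on the domains. Ahuja et al. [1] do so from marginal or support invariance, mainly for polynomial mixing. Compatibility is a constraint of this kind. Our target is the risk of arbitrary candidates, including cases where the block is not identified. The dimension count in Theorem 2 follows the idea of [14].

**Partial identification.** Kostin et al. [9] and Jalaldoust et al. [7] study the *largest* risk consistent with the data in causal models. In our model the constant map is always compatible, so for variable selection the upper end ignores the additional domains. We therefore study the lower end. Maia Polo et al. [12] use couplings to bound the risk in a single domain under weak supervision, whereas (1) bounds the risk over unseen domains. Appendix D uses the marriage-theorem approach to couplings [15] and the resampling technique of distribution-free inference [3].

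## 5 Examples

**Methods I and II can fail for every set of additional domains.** Let $Y=(Z,W)$ consist of independent fair signs, and let $X_1=Z$ and $S=\{1\}$. In the source, $X_2$ is $W$ flipped independently with probability $1/4$. The candidates are $f_1=P^*(Y|X_1)$ and $f_{12}=P^*(Y|X)$, extended to $\mathbb R^2$ by taking signs. Their o.o.d. risks are $\log2$ and $\log4$.

Both have coarse risk zero in every domain. Methods I and II therefore compare source risks, and always choose the wrong candidate $f_{12}$.

Now add one domain with $P^1(X_2=1)=\frac12+\eta$. Method III is correct for every $\eta>0$. In any coupling in (1), the disjoint events $\{X^1_2=1,W=-1\}$ and $\{X^0_2=-1,W=1\}$ have probabilities at least $\eta$ and exactly $1/8$. Hence
$$\mathcal R^{IV}(f_{12})\ge\log\tfrac43+(\tfrac18+\eta)\log3 .$$
This exceeds $\log 2$ for $\eta\ge1/4$, so Method IV is then correct too.

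**Synthesized Data 1 of [16].** Here $X_2$ given $Z=0$ is $\mathcal N(e,10^2)$ in domain $e$. Any single domain other than the source gives (e). In contrast, (d) and (d)′ fail if a candidate uses both coordinates. Indeed, $\beta-H(Y|X,Z)\ge H(Z|X_1)>0$, while $P^*(Z=1|x)\to1$ as $x_1\to\infty$ and all class densities are positive.

**Condition (a) cannot simply be deleted.** Let $Y=Z$ be a fair sign. In the source, each of $X_1,X_2$ independently equals $Y$ or $0$ with probability $1/2$. In additional domain $j\in\{1,2\}$, set $X_j=0$. For either $i$, let the domains be all laws with the source conditional of $Y$ given $X_i$. With candidates $P^*(Y|X_1)$ and $P^*(Y|X_2)$, both choices of $i$ satisfy (b), (c) and (d), since $1/2<\exp(-\beta)=2^{-1/2}$. The observed laws agree, but only candidate $i$ has finite o.o.d. risk. No rule is correct for both choices.

## 6 Conclusion

We have determined the largest sound CV criterion for invariance learning with coarse labels, together with its distribution-free counterpart. We keep the domain model of [16], and our comparison with Method II is made in the setting of that paper. Method III maximizes over the level sets of $s$, and we claim no efficient algorithm for it in general. We also do not claim that the rate in Theorem 4 is optimal in $k$ and $|\mathcal Y|$.

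## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The "if" direction is immediate. Conversely, let $s$ be compatible. Draw $(X^0,Y)\sim P^*$, and then draw
$$X^e\sim Q^e\big(\cdot\mid s(X)=s(X^0),\,Z=g(Y)\big),\qquad e=1,\dots,k.\tag{2}$$
By compatibility, $(X^e,g(Y))\sim Q^e$ and $s(X^e)=s(X^0)$ a.s. So the law of $(X^e,Y)$ belongs to $\mathcal E(s)$.

For the formula we use measurable selection [4, Propositions 7.47 and 7.50]. The supremum of a Borel function over the sections of a Borel set is universally measurable. For each $\varepsilon>0$, a universally measurable selector attains it within $\varepsilon$ where it is finite, and attains at least $1/\varepsilon$ where it is infinite.

Since $\ell_f\le\bar\ell_{f,s}$ and the latter depends only on $(s(x),y)$, we get $\mathcal R_s(f)\le\int\bar\ell_{f,s}\,dP^*$. For the converse, take selectors $\sigma_y(h)\in s^{-1}(h)$ for $\ell_f(\cdot,y)$. The law of $(\sigma_Y(s(X^0)),Y)$ lies in $\mathcal E(s)$. Let $\varepsilon\to0$. $\square$

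Theorem 1 rests on three further lemmas.

**Lemma A.1.** *For every compatible $s$, $\mathcal R^I\le\mathcal R^{IV}\le\mathcal R_s$.*

**Lemma A.2.** *In the setting of [16], $\mathcal R^I(f_\lambda)\le\mathcal R^{II}(f_\lambda)\le\mathcal R_{x_A}(f_\lambda)$ whenever $x_A$ is compatible.*

**Lemma A.3.** *Every $f$ has $\mathcal R^{o.o.d.}(f)\ge\beta=\mathcal R^{o.o.d.}(f^I)$. If equality holds, then $\mathcal R^*(f)=\beta$.*

We first deduce the theorem from them.

**Proof of Theorem 1.** (1) By Lemma 1, $C$ is sound exactly when $\mathcal R^*\le C\le\mathcal R_s$ for all compatible $s\in\mathcal S$. This is equivalent to $\mathcal R^*\le C\le\mathcal R^{III}$. Since $P^*\in\mathcal E(s)$ for every $s$, we have $\mathcal R^*\le\mathcal R^{III}$. Lemmas A.1 and A.2 give the two chains.

(2) By (c) and Lemma A.3, every optimal $\lambda$ has $\mathcal R^*(f_\lambda)=\mathcal R^{o.o.d.}(f_\lambda)=\beta$, and hence $C(\lambda)=\beta$. As $\Lambda$ is finite, $C$ is correct exactly when it exceeds $\beta$ at all other $\lambda$. This property passes from $C$ to $\mathcal R^{III}\ge C$. Methods I and II are sound in the setting of [16], so the last claim follows from the theorems recalled in Section 2.2.

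(3) Choose a compatible $s\in\mathcal S$ with $\mathcal R_s(f_{\hat\lambda})<\min_{\lambda\ne\hat\lambda}\mathcal R^{III}(f_\lambda)$. Then $\mathcal R_s(f_{\hat\lambda})<\mathcal R_s(f_\lambda)$ for all $\lambda\neq\hat\lambda$. Lemma 1 provides a model with invariance $s$ and the same observed laws.

(4) If $x_A$ is compatible, so is $x_j$ for each $j\in A$. Under (e) this forces $A\subset S$. Then $\mathcal E(x_S)\subset\mathcal E(x_A)$, so $\mathcal R_{x_A}\ge\mathcal R^{o.o.d.}$, with equality for $A=S$.

Conversely, let $x_j$ be compatible for some $j\notin S$. Pick $y_0$ with $P^*(Y=y_0)>0$. Let $f(y_0|x)$ be a function of $x_j$ with range $(1/4,3/4)$, and spread the remaining mass evenly. Then $\mathcal R^{III}(f)=\mathcal R_{x_j}(f)=\mathcal R^*(f)<\infty$. However, $\bar\ell_{f,s_0}(x,y_0)=\log4>\ell_f(x,y_0)$ for all $x$, so $\mathcal R^{o.o.d.}(f)>\mathcal R^*(f)$. The invariances $x_j$ and $x_S$ give the two models. $\square$

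**Proof of Lemma A.1.** The first inequality follows from $\ell_f(x,y)\ge-\log f(g(y)|x)$. For the second, use the coupling (2), and let $X'$ be the first of $X^0,\dots,X^k$ that maximizes $\ell_f(\cdot,Y)$. Then $s(X')=s(X^0)$ a.s., so the law of $(X',Y)$ lies in $\mathcal E(s)$. Its risk is $\mathbb E\max_e\ell_f(X^e,Y)\ge\mathcal R^{IV}(f)$. $\square$

**Proof of Lemma A.2.** The term $e=0$ of $\mathcal R^{II}$ is $H(Z|X_J)+H(Y|X_J,Z)=\mathcal R^*(f_\lambda)$. This gives the first inequality.

Fix $e\in\{0,\dots,k\}$ and put $I=A\cap J$. Define $P\in\mathcal E(x_A)$ as follows. Draw $(X_A,Y)$ from $P^*$ and set $Z=g(Y)$. Draw $X_{J\setminus A}$ from its conditional law under $Q^e$ given $(X_I,Z)$. Set the other coordinates to zero.

By compatibility, $(X_I,Z)$ has the same law under $P$ and $Q^e$, and hence so does $(X_J,Z)$. Also, $Y$ and $X_J$ are conditionally independent given $(X_I,Z)$ under $P$. Factor $f_\lambda(y|x)=f_\lambda(z|x)f_\lambda(y|x,z)$ for $z=g(y)$, choosing the second factor uniform on $g^{-1}(z)$ where the first vanishes. Cross entropy dominates conditional entropy, so
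$$\int\ell_{f_\lambda}dP\ \ge\ r^e(f_\lambda)+H(Y|X_I,Z)\ \ge\ r^e(f_\lambda)+H(Y|X_J,Z).$$
Take the maximum over $e$. $\square$

**Proof of Lemma A.3.** The predictor $f^I$ has risk $\beta$ in every domain. The law $P^*_X(dx)f^I(y|x)$ belongs to $\mathcal E(s_0)$, and under it $f$ has risk
$$\beta+\int\mathrm{KL}\big(f^I(\cdot|x)\,\|\,f(\cdot|x)\big)\,dP^*_X.$$
So $\mathcal R^{o.o.d.}(f)\ge\beta$, and equality forces $f=f^I$, $P^*_X$-a.s. $\square$

## B Proof of Theorem 2

Write $x=G(u,t)$ for the inverse homeomorphism. Let $(U,T^*,Y)$ describe $P^*$, and let $\mu$ be the law of $U$. Let $\mathcal M$ be either of the two sets of laws in the theorem. It is convex and closed in total variation, hence complete.

Call $s$ *harmless* if $t\mapsto s(G(u,t))$ is constant for every $u\in\operatorname{supp}\mu$.

**Lemma B.1.** *If $s_{\theta_0}$ is not harmless, there is a closed ball $N$ of positive radius around $\theta_0$ such that*
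$$F_N=\{P\in\mathcal M:P_{s_\theta(X)}=P^*_{s_\theta(X)}\text{ for some }\theta\in N\}$$
*is closed and has empty interior in $\mathcal M$.*

**Proof of Theorem 2.** By the Lindelöf property, countably many such balls cover the non-harmless parameters of all the families. By Baire's theorem, the complement of the union of the corresponding $F_N$ is a dense $G_\delta$. For $P^1$ in this set, every compatible $s\in\mathcal S$ is harmless.

A harmless $s$ satisfies $s(X)=s(G(U,0))$ a.s. in every domain. Hence $\mathcal E(s_0)\subset\mathcal E(s)$ and $\mathcal R_s\ge\mathcal R_{s_0}$. Since $s_0$ is compatible, $\mathcal R^{III}=\mathcal R_{s_0}$. $\square$

**Proof of Lemma B.1.** Choose $u_0\in\operatorname{supp}\mu$ such that $t\mapsto s_{\theta_0}(G(u_0,t))$ is not constant. Its range is connected, hence infinite. Take $t_0,\dots,t_{p+1}$ with distinct images $v_0,\dots,v_{p+1}$. Choose bounded Lipschitz functions $\varphi_1,\dots,\varphi_{p+1}$ with $\varphi_i=\mathbf 1\{i=j\}$ near $v_j$. By continuity, there are a closed ball $N$ around $\theta_0$ and bounded open sets $U_0\ni u_0$, $T_j\ni t_j$ such that
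$$\varphi_i(s_\theta(G(u,t)))=\mathbf 1\{i=j\}\quad\text{for }(\theta,u,t)\in N\times U_0\times T_j.$$

*Closedness.* Let $P_l\in F_N$ converge to $P$, with witnesses $\theta_l$. Pass to a subsequence with $\theta_l\to\theta\in N$. For bounded continuous $\varphi$, dominated convergence gives
$$\int\varphi(s_\theta)\,d(P-P^*)=\lim_l\int\varphi(s_{\theta_l})\,d(P_l-P^*)=0.$$
So $P\in F_N$.

*Perturbations.* Choose $r$ such that the event $\{U\in U_0,|T^*|\le r\}$ has probability $a>0$. For $0\le j\le p+1$, define $\Pi_j\in\mathcal M$ by replacing $T^*$ with $t_j$ on this event. In the absolutely continuous case, replace it instead with a draw from $P^*(T\in\cdot\,|U,Y,T\in T_j)$. Each $\Pi_j-P^*$ has compact support, and for $\theta\in N$,
$$\int\varphi_i(s_\theta)\,d(\Pi_j-\Pi_0)=a\mathbf 1\{i=j\},\qquad1\le i,j\le p+1.$$

*Empty interior.* The laws $P\in\mathcal M$ with $P-P^*$ compactly supported are dense. To see this, couple any member $(U,T,Y)$ of $\mathcal M$ with $(U,T^*,Y)$. Keep $T$ if $|U|,|T|,|T^*|\le R$, use $T^*$ otherwise, and let $R\to\infty$.

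Fix such a $P$ and $\varepsilon\in(0,1)$. For $w$ in the simplex $\{w\in\mathbb R_+^{p+1}:\sum_j w_j\le1\}$, put
$$P_w=(1-\varepsilon)P+\varepsilon\Big(\Pi_0+\sum_jw_j(\Pi_j-\Pi_0)\Big)\in\mathcal M.$$
Then
$$\Big(\int\varphi_i(s_\theta)\,d(P_w-P^*)\Big)_{i=1}^{p+1}=b(\theta)+\varepsilon aw.$$
The map $b$ is Lipschitz on $N$, because $(1-\varepsilon)P+\varepsilon\Pi_0-P^*$ has compact support. As $N\subset\mathbb R^p$, the image $b(N)$ is Lebesgue null in $\mathbb R^{p+1}$. So some $w$ has $-\varepsilon aw\notin b(N)$. This $P_w$ lies outside $F_N$ and within $\varepsilon$ of $P$. $\square$

## C Proof of Theorem 3

The mean of $m$ i.i.d. vectors in the unit ball of a Hilbert space is within
$$m^{-1/2}\big(1+\sqrt{2\log(1/\delta)}\big)\tag{3}$$
of its expectation with probability at least $1-\delta$. Indeed, the expected deviation is at most $m^{-1/2}$, and McDiarmid's inequality applies with differences $2/m$.

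**Proof of (1).** By (3) and the Borel–Cantelli lemma, each fixed compatible $s$ is a.s. eventually accepted. Also $\hat{\mathcal R}_s(f)\to\mathcal R_s(f)$ a.s. Applying this along a minimizing sequence gives $\limsup\hat{\mathcal R}^{III}(f)\le\mathcal R^{III}(f)$. Each fixed incompatible $s$ is eventually rejected, which settles the finite case.

In the compact case we use Wald's covering argument [19]. Fix $r<\mathcal R^{III}(f)$ and a parameter $\theta$, and let $N$ be a small closed ball around $\theta$.

Suppose $D(s_\theta)>0$. The bounded function $\sup_{\theta'\in N}\|\kappa(s_{\theta'}(x),z)-\kappa(s_\theta(x),z)\|$ tends to zero pointwise as $N$ shrinks. Choose $N$ so that its mean under each $Q^e$ is below $D(s_\theta)/4$. The law of large numbers gives $\liminf\inf_{\theta'\in N}\hat D(s_{\theta'})\ge D(s_\theta)/2$. So all of $N$ is eventually rejected.

Suppose $D(s_\theta)=0$. The function
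$$\bar\ell_{f,s_{\theta'}}(x,y)=\sup_t\ell_f\big(\Psi_{\theta'}^{-1}(s_{\theta'}(x),t),y\big)$$
is lower semicontinuous in $(\theta',x)$. Its infimum over $\theta'\in N$ is therefore Borel, and increases to $\bar\ell_{f,s_\theta}$ as $N$ shrinks. By monotone convergence, we can choose $N$ so that this infimum has $P^*$-mean above $r$. Then eventually $\inf_{\theta'\in N}\hat{\mathcal R}_{s_{\theta'}}(f)>r$.

Finitely many of these balls cover the parameter space. Hence $\liminf\hat{\mathcal R}^{III}(f)\ge r$ a.s. Let $r\uparrow\mathcal R^{III}(f)$. $\square$

**Proof of (2).** Apply (3) to all $(k+1)d$ embeddings. With probability at least $1-\delta$, we have $|\hat D(x_j)-D(x_j)|\le\tau$ for all $j$, and then $\hat S=S$. By Lemma 1 and Hoeffding's inequality, with probability at least $1-\delta$,
$$\max_\lambda|\hat{\mathcal R}_{x_S}(f_\lambda)-\mathcal R^{o.o.d.}(f_\lambda)|\le B\sqrt{\log(2|\Lambda|/\delta)/(2n)}.$$
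On both events, the regret is at most twice this bound. $\square$

**Proof of (3).** In both constructions $Y=(Z,W)\in\{\pm1\}^2$.

*Coarse labels.* Let $\chi(x)=\prod_j\operatorname{sign}x_j$, with $\operatorname{sign}0=1$, and let $\eta=3\gamma\le1/2$. Densities are taken relative to the uniform law on $\{\pm1\}^d\times\{\pm1\}^2$. The source has density $1+z\chi(x)/2$.

In the null model, $S=[d]$ and all domains equal the source. In model $(j,e)\in[d]\times[k]$, we take $S=[d]\setminus\{j\}$ and change only domain $e$, to the density
$$1+z\chi(x)/2+\eta zx_j.$$
Summing over $x_j$ shows that this law lies in $\mathcal E(x_S)$. The gap is $\frac\eta2\sqrt{1-\exp(-2)}\ge\gamma$.

Take $f_0\equiv1/4$ and $f_1(z,w|x)=(1+z\chi(x)/2)/4$. The o.o.d. risk of $f_0$ is always $\log4$. That of $f_1$ is $\log8-\frac34\log3<\log4-\frac18$ in the null model, and $\log8$ in the others. So regret at most $1/8$ requires deciding correctly whether the null model holds.

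Let $L_{j,e}$ be the likelihood ratio of the data against the null model. Under the uniform law, $z\chi(x)$ is a fair sign independent of $x$. Hence $\mathbb E_0L_{j,e}L_{j',e'}$ equals $(1+4\eta^2/3)^m$ if $(j,e)=(j',e')$, and $1$ otherwise. The uniform mixture of the alternatives therefore has chi-square divergence
$$\frac{(1+12\gamma^2)^m-1}{kd}\le\frac14$$
from the null model, and total variation distance at most $1/4$. The error probability under the null model and the average error probability under the alternatives sum to at least $3/4$. So some model has error probability at least $3/8$.

*Fine labels.* Let $M=|\Lambda|$ and $S=[d]$, so that all domains equal the source. Let $X_1$ be uniform on $[0,1)$ and the other coordinates zero. Let $\rho_1,\dots,\rho_M$ be distinct Rademacher functions, extended periodically. Put $\varepsilon=\min\{1,\sqrt{\log M/(4n)}\}$.

In model $\lambda$, let $P^*(z,w|x)=(1+\varepsilon w\rho_\lambda(x_1))/4$. The candidates are $f_\lambda(z,w|x)=(1+w\rho_\lambda(x_1)/2)/4$. By orthonormality, every candidate other than $\lambda$ has regret $\frac\varepsilon2\log3\ge\frac\varepsilon2$ in model $\lambda$.

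The coarse samples have the same law in all models. One fine observation has Kullback–Leibler divergence at most $\varepsilon^2$ from the law with $\varepsilon=0$. By Fano's inequality, the average error probability is at least $1-(n\varepsilon^2+\log2)/\log M\ge1/4$. $\square$

## D Proof of Theorem 4

Fix $f$ and write $\ell=\ell_f$. For $t\in\mathbb R^{\mathcal Y}$, put
$$O^0_t=\{(x,y):\ell(x,y)>t_y\},\qquad O_t=\{(x,z):\ell(x,y)>t_y\text{ for all }y\in g^{-1}(z)\}.$$
A *system* $(P,Q^1,\dots,Q^k)$ consists of a law of $(X,Y)$ and $k$ laws of $(X,Z)$, all with the same $Z$-marginal. The next lemma shows that the transport value is controlled by the probabilities of these sets alone.

**Lemma D.1.** *Suppose $\ell\le B$. For two systems, put $\Delta_0=\sup_t|P(O_t^0)-P'(O_t^0)|$ and $\Delta_e=\sup_t|Q^e(O_t)-Q'^e(O_t)|$. Their values of (1) differ by at most $B\sum_{e=0}^k\Delta_e$.*

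**Proof of Theorem 4(1).** Both set families consist of preimages of upper orthants in $|\mathcal Y|$ dimensions, with irrelevant coordinates set to $+\infty$. So they have VC dimension at most $|\mathcal Y|$. For a class of VC dimension $V$, the expected uniform deviation of the empirical law of $N$ points is at most a universal constant times $\sqrt{V/N}$ [18, Theorem 8.3.23].

Let $\hat\Delta_0,\hat\Delta_e$ be these deviations for $\hat P^*,\hat Q^e$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ they are all at most
$$c'\sqrt{\frac{|\mathcal Y|+\log(2k|\Lambda|/\delta)}{\min(n,m)}},$$
simultaneously for all candidates.

The total variation distance between $\tilde Q^e$ and $\hat Q^e$ equals that between their $Z$-marginals. Every event determined by $Z$ belongs to both set families, by taking $t_y\in\{-1,B\}$. This distance is therefore at most $\hat\Delta_0+\hat\Delta_e$. Lemma D.1, with $\Delta_0=\hat\Delta_0$ and $\Delta_e\le\hat\Delta_0+2\hat\Delta_e$, gives the bound.

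For the linear program, say that $(x,z)$ *fits* $(v,y)$ if $z=g(y)$ and $\ell(x,y)\le v$. A source point $(x,y')$ fits $(v,y)$ if $y'=y$ and $\ell(x,y)\le v$. Let $v$ range over the loss values at the inputs in the supports of $\hat P^*,\tilde Q^1,\dots,\tilde Q^k$. The variables are a law $\nu$ of $(V,Y)$ and, for each of these $k+1$ laws, a coupling with $\nu$ supported on fitting pairs. Minimize $\mathbb E_\nu V$.

Any coupling in (1) gives a feasible point, with $V=\max_e\ell(X^e,Y)$. Conversely, gluing the $k+1$ couplings along $(V,Y)$ gives a coupling in (1) of cost at most $\mathbb E_\nu V$. The two values agree. $\square$

**Proof of Lemma D.1.** Take any coupling for the first system. Round $\max_e\ell(X^e,Y)$ up to a finite grid in $[0,B]$ that contains $B$, and call the result $V$. Let $\nu$ be the law of $(V,Y)$.

For $F\subset\operatorname{supp}\nu$, put $t_y=\max\{v:(v,y)\in F\}$, or $t_y=-1$ if there is no such $v$. The points $(x,z)$ that fit some member of $F$ form exactly the complement $O_t^c$. Since $(X^e,g(Y))$ fits $(V,Y)$,
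$$\nu(F)\le Q^e(O_t^c)\le Q'^e(O_t^c)+\Delta_e .$$
Group the points $(x,z)$ by the set of atoms of $\nu$ that they fit. This gives a finite bipartite network, and the inequality shows that every cut has capacity at least $1-\Delta_e$. By the max-flow min-cut theorem, $\nu$ and $Q'^e$ have a coupling that fits with probability at least $1-\Delta_e$. The same argument, with the identity in place of $g$, couples $\nu$ and $P'$.

Glue these couplings along $(V,Y)$, obtaining $(X'^0,Y')\sim P'$ and $(X'^e,Z'^e)\sim Q'^e$. Let $\Omega$ be the event that all of them fit, so that $\Pr(\Omega^c)\le\sum_e\Delta_e$. On $\Omega$ we have $Z'^e=g(Y')$ for all $e\ge1$, and $\max_e\ell(X'^e,Y')\le V$.

The variables $Z'^e$ and $g(Y')$ have the same law and agree on $\Omega$. They therefore have the same conditional law on $\Omega^c$. On $\Omega^c$, redraw $(X'^e,Z'^e)$ from its conditional law given $\Omega^c$ and $Z'^e=z$, evaluated at $z=g(Y')$. This preserves all marginals and yields a coupling for the second system, of cost at most $\mathbb EV+B\sum_e\Delta_e$.

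Refine the grid, take the infimum over the initial coupling, and exchange the two systems. $\square$

**Proof of Theorem 4(2).** We may assume $\mathcal R^{IV}(f)<\infty$. Fix $\varepsilon>0$ and a coupling in (1) of cost below $\mathcal R^{IV}(f)+\varepsilon$. Draw $N$ independent tuples $(X_i^0,\dots,X_i^k,Y_i)$ from it. Since $X$ has no atoms, the sets $\{X_i^0,\dots,X_i^k\}$ are a.s. pairwise disjoint. Let $s_N$ equal $i$ on the $i$-th set and $0$ elsewhere. Let $P_N^e$ be uniform on $\{(X_i^e,Y_i)\}_{i\le N}$.

All the $P_N^e$ give $(s_N(X),Y)$ the same law. They thus form a model with source $P_N^0$ and invariance $s_N$. By Lemma 1, its o.o.d. risk is
$$R_N=\frac1N\sum_{i=1}^N\max_e\ell(X_i^e,Y_i).$$
For data drawn from this model, $\hat L\le R_N$ with probability at least $1-\alpha$, conditionally on the tuples.

These data are generated by $q=n+(k+1)m$ independent uniform indices, which are distinct with probability at least $1-q^2/N$. Given distinct indices, and after averaging over the tuples, the data have exactly their original law. Hence, under the original law,
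$$\Pr\big(\hat L>\mathcal R^{IV}(f)+\varepsilon\big)\le\alpha+\frac{q^2}{N}+\Pr\big(R_N>\mathcal R^{IV}(f)+\varepsilon\big).$$
The last term vanishes as $N\to\infty$ by the law of large numbers. Let $\varepsilon\downarrow0$. $\square$
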